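# The Limit Spectrum and the Largest Eigenvalue of Fisher Information under Dynamical Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) measures the local geometry of a network's parameter space, and its largest eigenvalue limits the learning rate. Hayase and Karakida located the top of the limit spectrum of the single-sample FIM for orthogonally initialized networks near dynamical isometry. Their theorem sends the width to infinity first. It also requires an activation that is either linear or flat at each point, with total saturation $\varepsilon_1<1$.

We determine the whole limit spectrum and its maximum for every level of saturation, and also for smooth activations such as tanh. Their formula holds when $\varepsilon_1\le1$; beyond this threshold it fails, and the spectrum ends in a square-root edge. We further prove that the largest eigenvalue of the finite random network converges to this maximum. No freeness is assumed, and the width need only grow faster than $(\log L)^6$, where $L$ is the depth.

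## 1 Introduction

Very deep networks become trainable when the singular values of their input-output Jacobian stay of order one. This property, dynamical isometry, can be arranged with orthogonal weights and nearly linear activations (Saxe et al., 2014; Pennington et al., 2018). The admissible step size of gradient descent depends on a different object, the FIM. For the linearized update on one sample, the stability threshold is $2/\lambda_{\max}(H_L)$, where $H_L$ is the dual conditional FIM of a network of depth $L$.

Hayase and Karakida (2021, Theorem 4.3) studied the infinite-width spectral distribution $\mu_L$ of $H_L$. Suppose that in each layer a fraction of about $\varepsilon_1/L$ of the units has slope zero, and the other units have squared gain about $1-\varepsilon_2/L$. For $\varepsilon_1,|\varepsilon_2|<1$, they showed that the maximum $\|\mu_L\|_\infty$ of the support is an atom whose weight tends to $1-\varepsilon_1$, and that

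$$\frac{\|\mu_L\|_\infty}{qL}\to\frac{1-\exp(-\varepsilon_2)}{\varepsilon_2},\tag{1}$$

where $q$ is the mean square of the hidden units.

Their proof follows one atom through the layers. It does not apply when that atom is absent, as for tanh, and it does not describe the remaining mass. Moreover, a limit distribution does not detect isolated eigenvalues, although one such eigenvalue is enough to change the stability threshold.

Our results are as follows.

The main result (Theorem 4.2) gives the limit distribution of $H_L/(qL)$ through a single quadrature, and the limit of $\lambda_{\max}(H_L)/(qL)$ through a minimization in one variable. It covers hard tanh and shifted ReLU at any saturation, as well as smooth sigmoids.

Secondly, the theorem concerns the actual network, with width $M$ and depth $L$ growing together. The depth may be as large as $\exp(o(M^{1/6}))$.

Thirdly, we find the exact range of validity of (1). We define $\varepsilon_1$ and $\varepsilon_2$ for general activations and prove that (1) holds if and only if $\varepsilon_1\le1$. Corollary 4.3 states this in the original order of limits.

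Lastly, we give an activation for which $\|\mu_L\|_\infty$ is of order $L$ while $\lambda_{\max}(H_L)\ge\exp(\sqrt L)$ (Proposition 4.4). A condition on the shape of the activation is therefore needed to control the largest eigenvalue.

### 1.1 Related Works

**Dynamical isometry and freeness.** Pennington et al. (2018) found two deep limits of the Jacobian spectrum, a Bernoulli class and a smooth class. Formula (1) concerns part of the first. Collins and Hayase (2023) proved, at fixed depth, the asymptotic freeness assumed in deriving (1). We use their observation that rotations fixing the hidden vectors leave the forward pass unchanged. Lee (2026) treated a joint limit for products of Haar matrices and corank-one projections through a triangular system of moment equations. Appendix C.1 uses an argument of the same type. There we must also handle the additive term of the FIM and the dependence between weights and activations.

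**Affine matrix recursions.** Belinschi et al. (2025) and Kołodziejek and Szpojankowski (2026) study stationary solutions of free and matrix affine recursions. Continuous-time models with Gaussian noise appear in Grabsch and Texier (2020) and in Gautié et al. (2021), who also solve for the evolution of the S-transform. Their model corresponds to the case $\rho=c_2\delta_0$ below, and we do not claim that particular distribution as new.

**Extreme eigenvalues.** We borrow the idea of comparing a spherical integral with its expectation from Guionnet and Husson (2020); see Mergny and Potters (2022) for products. The product in (13) is a counterpart of the moment formula for exponential functionals of Lévy processes (Carmona et al., 1997).

## 2 Preliminaries

### 2.1 Settings

**Notation.** We write $\operatorname{Tr}$ for the trace, $\operatorname{tr}$ for the normalized trace, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $n=M-1$ and $g\sim N(0,1)$. Constants $C$ do not depend on $M$, $L$ or the layer.

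**Network architecture.** Fix a nonzero input $x^0\in\mathbb R^M$ and set

$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi(h^\ell),\qquad W_\ell=\sigma O_\ell\qquad(1\le\ell\le L).$$

Here $\sigma>0$, the activation $\varphi$ is Lipschitz, and the $O_\ell$ are independent Haar orthogonal matrices. Put $D_\ell=\operatorname{diag}\varphi'(h^\ell)$, $\hat q_\ell=|x^\ell|^2/M$ and $q=\hat q_0$. All of $M,\sigma,\varphi,x^0$ may depend on $L$.

**Dual Fisher information matrix.** Let $J$ be the Jacobian of the output $h^L$ with respect to the weights. For the squared loss, the conditional FIM is $J^\top J$. Its dual $H_L=JJ^\top/M$ has the same nonzero eigenvalues as $J^\top J/M$. The chain rule gives

$$H_1=qI,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top.\tag{2}$$

### 2.2 Free Probability Theory

**S-transform.** For a compactly supported distribution $\mu\ne\delta_0$ on $[0,\infty)$, set

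$$h_\mu(z)=\int\frac{x}{z-x}\,\mu(dx),\qquad S_\mu(m)=\frac{1+m}{m\,h_\mu^{-1}(m)}.$$

**Haar orthogonal matrices.** We use two standard facts.

**(W)** Let $A,Y_1,\dots,Y_j$ be real symmetric $n\times n$ matrices and let $V$ be Haar orthogonal. Then $\mathbb E\operatorname{tr}(Y_1V^\top AV\cdots Y_jV^\top AV)$ is a finite linear combination of terms of the form

$$(\text{a product of normalized traces of words in the }Y_i)\times\operatorname{tr}A^{j_1}\cdots\operatorname{tr}A^{j_k},\qquad j_1+\dots+j_k=j.$$

The coefficients do not depend on the matrices and converge at rate $O(1/n)$. The limiting expression is the mixed moment of free variables (Collins and Śniady, 2006). Its only term with $k=1$ is $\operatorname{tr}A^j\prod_i\operatorname{tr}Y_i$ (Nica and Speicher, 2006, Theorem 14.4).

**(P)** A function on $SO(n)$ that is $\Lambda$-Lipschitz for the Hilbert–Schmidt norm has variance at most $C\Lambda^2/n$ (Meckes, 2019, Chapter 5). On $O(n)$ such a function has variance at most $C\Lambda^2$, because multiplication by a reflection moves each point by distance 2.

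## 3 Propagation of Spectral Distributions

### 3.1 Recursive Equations Given the Forward Pass

Set

$$X_\ell=\frac{H_\ell}{qL},\quad r_\ell=\frac{\hat q_\ell}{q},\quad B_\ell=\sigma D_\ell,\quad e_\ell=\frac{h^\ell}{|h^\ell|},\quad f_\ell=\frac{x^\ell}{|x^\ell|}.$$

Then (2) becomes

$$X_1=\frac{r_0}{L}I,\qquad X_{\ell+1}=\frac{r_\ell}{L}I+O_{\ell+1}B_\ell X_\ell B_\ell O_{\ell+1}^\top.\tag{3}$$

The forward pass depends on $O_{\ell+1}$ only through $O_{\ell+1}f_\ell=e_{\ell+1}$. Hence, conditionally on the whole forward pass,

$$\text{the }O_{\ell+1}\text{ are independent and uniform on }\{O\in O(M):Of_\ell=e_{\ell+1}\}.\tag{4}$$

Each constraint affects only one direction. There are $L$ of them, however, so a rank estimate cannot remove them when $L\ge M$. We keep track of them through

$$\Delta_\ell=B_\ell^2-I,\qquad b_\ell=\frac{\operatorname{Tr}\Delta_\ell-\langle e_\ell,\Delta_\ell e_\ell\rangle}{n},\qquad\omega_\ell=\operatorname{tr}\Delta_\ell^2+|\Delta_\ell e_\ell|^2+|f_\ell-e_\ell|^2.$$

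### 3.2 Solution in the Deep Limit

Fix $c_1\in\mathbb R$ and a finite measure $\rho$ on $[-1,0]$. Put $c_j=\int x^{j-2}\rho(dx)$ for $j\ge2$, and define $K$ by

$$K(0)=0,\qquad K'(m)=c_1+\int\frac{m}{1-mx}\,\rho(dx).$$

Near zero, $K(m)=\sum_{j\ge1}c_jm^j/j$. For $m>0$, define $E(m)>\max_{[0,m]}K$ and $Z(m)$ by

$$\int_0^m\frac{dv}{E(m)-K(v)}=1,\qquad Z(m)=\frac{1+m}{E(m)-K(m)}.\tag{5}$$

The integral decreases from $\infty$ to $0$ as a function of $E$, so $E(m)$ exists and is unique.

**Definition 3.1.** For each $L$, consider deterministic numbers $r_\ell>0$, matrices $B_\ell\succeq0$ and unit vectors $e_\ell,f_\ell$. These data are *regular* if the following hold as $L\to\infty$.

- **(R1)** $\log L=o(M)$, $\max_\ell|r_\ell-1|\to0$ and $\limsup\max_\ell\|B_\ell\|\le1$.
- **(R2)** Uniformly in $t\in[0,1]$, we have $\sum_{\ell<tL}b_\ell\to c_1t$ and $\sum_{\ell<tL}\operatorname{tr}\Delta_\ell^j\to c_jt$ for each $j\ge2$. Also $\sum_\ell b_\ell^2\to0$.
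- **(R3)** $\sum_\ell\omega_\ell=o(M)$.
- **(R4)** For large $L$, we have $\langle u,F(\Delta_\ell)u\rangle\le\operatorname{tr}F(\Delta_\ell)$ for all $\ell$, all nondecreasing $F$ and $u\in\{e_\ell,f_\ell\}$.

Condition (R4) says that the signal does not favour the units with large slope.

**Proposition 3.2.** *Let the data be regular, and define $X_L$ by (3) and (4). There is a compactly supported distribution $\mu$ with $h_\mu^{-1}(m)=Z(m)$ for small $m>0$. In probability, the spectral distribution of $X_L$ converges weakly to $\mu$, and*

$$\lambda_{\max}(X_L)\to\|\mu\|_\infty=\inf_{m>0}Z(m).$$

The proof is in Appendices A–C, and we outline it here. The moments of $X_{\lceil tL\rceil}$ converge to the coefficients of a solution of

$$\partial_th+(1+zK'(h))\,\partial_zh=\frac{1+h}{z}.\tag{6}$$

The quantity $E=(1+h)/z+K(h)$ is constant along characteristics, which leads to (5). To exclude outliers, we bound moments of $\langle u,X_Lu\rangle$ of order proportional to $M$. By (R4), the constraints (4) cannot raise these moments on the exponential scale. The bulk spectrum alone already attains the resulting bound, and an outlier would exceed it by an exponential factor.

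## 4 Analysis under Approximate Dynamical Isometry

### 4.1 Assumptions

Write $\psi(s)=q^{-1/2}\varphi(\sigma\sqrt q\,s)$ and $d(s)=\psi'(s)^2-1$.

**Assumption 4.1.**

1. *Shape.* Either $\varphi$ is odd, nondecreasing, and concave on $[0,\infty)$, or it is a shifted ReLU $\max(s,-a)$ with $a>0$.
2. *Fixed point.* $\mathbb E\,\psi(g)^2=1$.
3. *Approximate isometry.* $\limsup_L\operatorname{ess\,sup}d\le0$, and $c_j=\lim_LL\,\mathbb E\,d(g)^j$ exists and is finite for every $j\ge1$.

Item 2 says that the infinite-width variance is the same in every layer. The limits in item 3 exist along subsequences whenever $L\,\mathbb Ed(g)$ and $L\,\mathbb Ed(g)^2$ are bounded, and they need not be small.

By item 3, the measures $Lx^2\,\mathbb P(d(g)\in dx)$ converge to a finite measure $\rho$ on $[-1,0]$ with $\int x^{j-2}\rho(dx)=c_j$. Define

$$\varepsilon_1=\int\frac{\rho(dx)}{x^2}\in[0,\infty],\qquad\varepsilon_2=-c_1-\int\frac{\rho(dx)}{|x|}\in[-\infty,\infty).$$

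If $\varepsilon_1$ is finite, so is $\varepsilon_2$. In the setting of (1), we have $\rho=\varepsilon_1\delta_{-1}$ and $c_1=-\varepsilon_1-\varepsilon_2$, so these definitions agree with those of Hayase and Karakida.

### 4.2 The Spectrum and Its Maximal Eigenvalue

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, $L\to\infty$ and $M/(\log L)^6\to\infty$.*

*(a) The spectral distribution of $H_L/(qL)$ converges weakly, in probability, to the compactly supported distribution $\mu$ determined by*

$$S_\mu(m)=\frac{E(m)-K(m)}{m}\qquad\text{for small }m>0.$$

*(b) In probability,*

$$\frac{\lambda_{\max}(H_L)}{qL}\to\lambda_*:=\inf_{m>0}\frac{1+m}{E(m)-K(m)}=\|\mu\|_\infty.$$

*(c) If $\varepsilon_1\le1$, then $\lambda_*=(1-\exp(-\varepsilon_2))/\varepsilon_2$ and $\mu(\{\lambda_*\})=1-\varepsilon_1$.*

*(d) If $1<\varepsilon_1\le\infty$, the infimum is attained at a unique point, and $\lambda_*<(1-\exp(-\varepsilon_2))/\varepsilon_2$. Near $\lambda_*$, the distribution $\mu$ has a density asymptotic to $c\sqrt{\lambda_*-x}$ with $c>0$.*

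The fraction in (c) and (d) is read as $1$ if $\varepsilon_2=0$ and as $\infty$ if $\varepsilon_2=-\infty$. The proof is completed in Appendix D.

If the width tends to infinity first and only the limit distribution is considered, no shape condition is needed.

**Corollary 4.3.** *For each $L$, let $\nu$ be the distribution of a nonnegative random variable $1+d$, where $d$ satisfies item 3 of Assumption 4.1. Define $\mu_1=\delta_q$ and $\mu_{\ell+1}=(q+\cdot)_*(\nu\boxtimes\mu_\ell)$. Then $\mu_L$, rescaled by $1/(qL)$, converges weakly to $\mu$, and $\|\mu_L\|_\infty/(qL)\to\lambda_*$. Statements (c) and (d) hold as well.*

For two-point $\nu$, this recovers (1), extends it to all $\varepsilon_1\le1$ and $\varepsilon_2\in\mathbb R$, and gives the correct value for $\varepsilon_1>1$. In contrast, the shape condition cannot be dropped from part (b).

**Proposition 4.4.** *There are smooth odd activations satisfying items 2 and 3 with $\sigma=q=1$ such that, for every sufficiently large $L$,*

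$$\lim_{M\to\infty}\mathbb P\big(\lambda_{\max}(H_L)\ge\exp(\sqrt L)\big)=1.$$

Both statements are proved in Appendix E.

### 4.3 Examples

**Hard tanh.** Suppose that $\psi$ clips at $\pm a$ and $L\,\mathbb P(|g|>a)\to\varepsilon_1$. The fixed-point condition reads

$$\sigma^{-2}=\mathbb E\min(g^2,a^2)=1-(2+o(1))\,\mathbb P(|g|>a).$$

Thus $\varepsilon_2=-2\varepsilon_1$ and $K(m)=\varepsilon_1(2m-\log(1+m))$. The hypotheses of (1) cover $\varepsilon_1<1/2$. Theorem 4.2 covers every $\varepsilon_1$, and it gives $\lambda_*=(\exp(2\varepsilon_1)-1)/(2\varepsilon_1)$ exactly when $\varepsilon_1\le1$.

**Tanh.** Take $\sigma^2=1+a/\sqrt L$ with $a>0$, and let $q$ be the positive fixed point. With $Q=\sigma^2q$, Taylor expansion gives

$$\sigma^2=1+2Q-\tfrac53Q^2+O(Q^3),\qquad\mathbb Ed=\tfrac43Q^2+O(Q^3),\qquad\mathbb Ed^2=8Q^2+O(Q^3),$$

and the higher moments of $d$ are $O(Q^3)$. Hence $c_1=a^2/3$, $c_2=2a^2$ and $\rho=c_2\delta_0$, so that $\varepsilon_1=\infty$. Now $K$ is quadratic. Evaluating (5) with $E=(4\vartheta^2-c_1^2)/(2c_2)$ yields

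$$\lambda_*=\min_{\vartheta>|c_1|/2}C_\vartheta\left(\frac{2c_2C_\vartheta}{4\vartheta^2-c_1^2}+\frac{\sinh\vartheta}{\vartheta}\right),\qquad C_\vartheta=\cosh\vartheta+\frac{c_1\sinh\vartheta}{2\vartheta}.$$

As $a\to0$, we get $\lambda_*=1+\sqrt{8/3}\,a+O(a^2)$, whereas the mean of $\mu$ is $1+O(a^2)$.

## 5 Conclusion

Under approximate dynamical isometry, one function $K$ determines both the spectrum of the conditional FIM and its largest eigenvalue, even at polylogarithmic width. The linearized single-sample stability threshold is asymptotic to $2/(qL\lambda_*)$. An atom at the maximum occurs exactly when $\varepsilon_1<1$.

The analysis is limited to one sample, to networks without biases, and to layers whose Lipschitz constant tends to one. We do not claim that the exponent 6 in the width condition is optimal.

## A The Characteristic Curves

For $E>0$, let $m_t$ solve $\dot m=E-K(m)$ with $m_0=0$. Since $\ddot m=-K'(m)\dot m$, we have $\dot m>0$. Since $K(m)\ge c_1m$ for $m\ge0$, the solution is global. For $t>0$, the variational equation gives $\partial_Em_t>0$. The identity $t=\int_0^{m_t}dv/(E-K(v))$ shows that $m_t\to\infty$ as $E\to\infty$, and that $E\mapsto m_1$ is the inverse of $m\mapsto E(m)$. In particular, $Z$ is real analytic on $(0,\infty)$, and $Z(0+)=\infty$.

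Put $\zeta=1/E$, $F_t=1/\dot m_t$ and $z_t=(1+m_t)F_t$. Then $z_1=Z(m_1)$, and

$$\dot F=K'(m)F,\qquad\dot z=1+K'(m)z,\qquad F_0=z_0=\zeta.\tag{7}$$

**Lemma A.1.** *Let $Q_{p,j}(a)=\frac pj\sum a_{p_1}\cdots a_{p_j}$, where the sum is over $p_1+\dots+p_j=p$ with all $p_i\ge1$. Let $a_0=1$, and let $a_1,a_2,\dots$ solve the triangular system*

$$\dot a_p=pa_{p-1}+pc_1a_p+\sum_{j=2}^pc_jQ_{p,j}(a),\qquad a_p(0)=0.\tag{8}$$

*Then $|a_p(1)|\le C^p$, and $\sum_{p\ge1}a_p(1)Z(m)^{-p}=m$ for small $m>0$.*

*Proof.* Uniformly in $t\in[0,1]$, the functions $m_t$ and $1/z_t=E\exp(-c_1t)+O(E^2)$ are analytic for small complex $E$. So $h(t,z_t)=m_t$ defines a convergent power series in $1/z$ without constant term, and $h(0,\cdot)=0$. Differentiating in $t$ and using (7) gives (6). Rewrite (6) as

$$\partial_th=-z\,\partial_z\left[\frac{1+h}{z}+K(h)\right].$$

Comparing coefficients gives (8), whose solution is unique. ∎

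**Lemma A.2.**

*(a) If $\varepsilon_2$ is finite, then $Z(\infty)=(1-\exp(-\varepsilon_2))/\varepsilon_2$.*

*(b) If $\varepsilon_1\le1$, then $Z'<0$ everywhere, and $(Z(m)-Z(\infty))(1+m)/Z(m)\to1-\varepsilon_1$ as $m\to\infty$.*

*(c) If $\varepsilon_1>1$, then $Z$ has exactly one critical point, and $Z''>0$ there.*

*Proof.* Write $\kappa_t=K'(m_t)$. If $\varepsilon_2$ is finite, then $\kappa_t\to-\varepsilon_2$ boundedly as $\zeta\to0$, for each $t>0$. Part (a) follows from

$$F_1=\zeta\exp\int_0^1\kappa,\qquad z_1=F_1+\int_0^1\exp\Big(\int_t^1\kappa\Big)\,dt.$$

*The first variation.* Set $y=F/z=1/(1+m)$ and view $\kappa$ as a function of $y$. Then

$$-\frac{d\kappa}{dy}=\Pi(y):=\int\frac{\rho(dx)}{(y(1+x)-x)^2}.$$

The function $\Pi$ is nonincreasing on $(0,1]$, and $\Pi(0+)=\varepsilon_1$. Let primes on $z,F,y,\kappa$ denote $\partial_\zeta$. Put

$$A_t=\frac{\zeta z_t'}{F_t},\qquad u_t=\frac{\zeta y_t'}{y_t}.$$

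We have $u_0=0$, and $u_t>0$ for $t>0$. By (7), the time derivatives of $z'/F$ and $F'/F$ are $-\Pi y'/y$ and $-\Pi y'$. Therefore

$$A_t=1-\int_0^t\Pi u,\qquad u_t=1-\int_0^ty\Pi u-y_tA_t.\tag{9}$$

Thus $A$ is nonincreasing, and $u\le1$ as long as $A\ge0$. Critical points of $Z$ correspond to zeros of $A_1$.

If $\varepsilon_1\le1$, a first zero $t\le1$ of $A$ would give $1=\int_0^t\Pi u\le\int_0^tu<1$. Hence $A_1>0$ and $Z'<0$.

Conversely, suppose that $Z$ has no critical point. Since $Z(0+)=\infty$, we have $A_1>0$ for every $\zeta$. So $u\le1$ and $\int_0^1\Pi u<1$. For each $\eta\in(0,1)$,

$$\int_0^1y\Pi u\le\eta+\Pi(\eta)\operatorname{Leb}\{t\in[0,1]:y_t>\eta\}.$$

As $\zeta\to0$, we have $y_t\to0$ for $t>0$, so (9) gives $u_t\to1$. Fatou's lemma yields $\varepsilon_1\le1$. Dominated convergence then gives $A_1\to1-\varepsilon_1$. Since $F_1/\zeta\to\exp(-\varepsilon_2)$, integrating $z_1'$ from $\zeta=0$ shows that $(z_1-Z(\infty))/F_1\to1-\varepsilon_1$. This proves (b) and the existence claim in (c).

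*The second variation.* Let $\varepsilon_1>1$, so that $\Pi>0$. Put $\mathcal W=z'F''-F'z''$, which vanishes at $t=0$. Differentiate (7) twice and use $zF'-Fz'=z^2y'$. This gives

$$\dot{\mathcal W}-2\kappa\mathcal W=\kappa'(z^2y')'-\kappa''z^2y'=-2\Pi\,zz'(y')^2+\frac{d\Pi}{dy}\,z^2(y')^3.$$

If $A_1=0$, then $z_t'>0$ for $t<1$, because $A$ is strictly decreasing. The right side is then negative on $(0,1)$, so $\mathcal W_1<0$. At such a point, $\mathcal W_1=-F_1'z_1''$ and $F_1'=z_1y_1'>0$. Hence $z_1''>0$. Every critical point is therefore a nondegenerate minimum, and there can be only one. ∎

## B High Moments of the Backward Pass

In Appendices B and C, the data are regular and $L$ is large. In particular, $\|\Delta_\ell\|\le1$.

Fix $\bar m>0$. By (R1), we have $I-v\Delta_\ell\succeq I/2$ for $0\le v\le\bar m$. Let $\tilde\Delta_\ell$ be the compression of $\Delta_\ell$ to $f_\ell^\perp$, and define the convex function

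$$k_\ell(v)=-\frac1n\log\det(I-v\tilde\Delta_\ell).$$

**Lemma B.1.**

*(a) We have $\sum_{\ell<tL}k_\ell'(v)\to tK'(v)$, uniformly in $(t,v)\in[0,1]\times[0,\bar m]$.*

*(b) Let $u=\alpha f_\ell+\beta\xi$, where $\alpha^2+\beta^2=1$ and $\xi$ is uniform on the unit sphere of $f_\ell^\perp$. For $0\le j\le\bar mn/2$,*

$$\log\mathbb E|B_\ell u|^{2j}\le\frac n2k_\ell(2j/n)+C\omega_\ell.$$

*Proof.* We drop the index $\ell$. Put $F_v(x)=x/(1-vx)$ and $\tau(v)=\langle f,F_v(\Delta)f\rangle$. Since $|\Delta f|^2\le C\omega$,

$$\tau=O(\sqrt\omega),\qquad\tau'=O(\omega),\qquad\tau=\langle e,\Delta e\rangle+O(\omega).$$

Also $1+v\tau=\langle f,(I-v\Delta)^{-1}f\rangle\ge1/(1+\bar m)$. Cramer's rule gives $\det(I-v\tilde\Delta)=(1+v\tau)\det(I-v\Delta)$. Taking the logarithmic derivative,

$$nk'(v)=\operatorname{Tr}F_v(\Delta)-\tau(v)+O(\omega).\tag{10}$$

It follows that

$$k'(v)=b+\frac Mn\operatorname{tr}\big[v\Delta^2(I-v\Delta)^{-1}\big]+O(\omega/n).$$

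Part (a) follows from (R2) and (R3), by approximating $v/(1-vx)$ uniformly with polynomials in $(v,x)$.

By (R4), $\operatorname{Tr}F_v(\Delta)\ge M\tau(v)$. So (10) also gives

$$\tau(v)\le k'(v)+C\omega/n.\tag{11}$$

For (b), let $w$ be the projection of $\Delta f$ onto $f^\perp$. We have $|Bu|^{2j}\le\exp(j\langle u,\Delta u\rangle)$, and

$$\langle u,\Delta u\rangle=\alpha^2\langle f,\Delta f\rangle+2\alpha\beta\langle w,\xi\rangle+\beta^2\langle\xi,\tilde\Delta\xi\rangle.$$

Choose $R>0$ independent of $\xi$ such that $R\xi\sim N(0,I_n/n)$. Then $\mathbb ER^2=1$ and $\mathbb ER=1+O(1/n)$. Multiply the linear term by $R/\mathbb ER$ and the quadratic term by $R^2$. By Jensen's inequality, this can only increase the exponential moment. With $v=2j\beta^2/n$, the Gaussian integral gives

$$\log\mathbb E|Bu|^{2j}\le\frac n2k(v)+j\alpha^2\Big[\langle f,\Delta f\rangle+v\langle w,(I-v\tilde\Delta)^{-1}w\rangle\Big]+C\omega.$$

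The last term accounts for replacing $(\mathbb ER)^{-2}$ by 1. By the Schur complement formula, the bracket equals $\tau/(1+v\tau)$, which is at most $\tau$. Now apply (11). Convexity gives $\frac n2k(v)+j\alpha^2k'(v)\le\frac n2k(2j/n)$, which proves (b). ∎

For $X\succeq0$, let $\Phi_N(X)$ be the coefficient of $t^N$ in $\det(I-tX)^{-1/2}$. Gaussian integration in polar coordinates shows that

$$\Phi_N(X)=\frac{\Gamma(M/2+N)}{N!\,\Gamma(M/2)}\,\mathbb E_u\langle u,Xu\rangle^N,\tag{12}$$

where $u$ is uniform on the unit sphere. The $j$-th coefficient of $(1-t)^{-1/2}$ is at least $1/(2j+1)$. Thus $\Phi_N$ is nondecreasing in each eigenvalue, and $\Phi_N(X)\ge\|X\|^N/(2N+1)$.

**Lemma B.2.**

*(a) There is $C_0$ such that $\max_\ell\|\mathbb EX_\ell\|\le C_0$ and $\mathbb P(\max_\ell\|X_\ell\|>C_0)\to0$.*

*(b) For fixed $m>0$ and $N=\lfloor mn/2\rfloor$,*

$$\limsup\frac2n\log\mathbb E\,\Phi_N(X_L)\le\int_0^m\log Z(v)\,dv.$$

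*Proof.* Fix $i\le L$ and a unit vector $u$. Set $y_i=u$ and $y_\ell=B_\ell O_{\ell+1}^\top y_{\ell+1}$ for $\ell<i$. By (3),

$$\langle u,X_iu\rangle=\frac1L\sum_{\ell\le i}r_{\ell-1}|y_\ell|^2.$$

Given $O_{\ell+2},\dots,O_i$, the vector $O_{\ell+1}^\top y_{\ell+1}$ is $|y_{\ell+1}|$ times a vector of the form in Lemma B.1(b), by (4).

(a) Lemma B.1 with $j=n$ gives $\mathbb E|y_\ell|^{2n}\le C^n$. By Minkowski's inequality, $\mathbb E\langle u,X_iu\rangle^n\le C^n$, which bounds $\|\mathbb EX_i\|$. By (12), it also gives $\mathbb E\|X_i\|^n\le C^n$ with a larger $C$. Markov's inequality and a union bound finish the proof, since $\log L=o(M)$.

(b) Take $i=L$ and $\bar m=m$. Let $U_1<\dots<U_N$ be the order statistics of $N$ independent uniform variables on $[0,1]$, and let $N_\ell=\#\{a:U_a\le\ell/L\}$. Then

$$\Big(\frac1L\sum_\ell|y_\ell|^2\Big)^N=\mathbb E_U\prod_{a=1}^N|y_{\lceil LU_a\rceil}|^2.$$

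Integrate over $O_2,O_3,\dots,O_L$ in this order. At step $\ell$, the power of $|y_\ell|^2$ is $N_\ell$. Lemma B.1(b), (R1) and (R3) give

$$\mathbb E\langle u,X_Lu\rangle^N\le\mathbb E_U\exp\Big(\frac n2\sum_{\ell<L}k_\ell(2N_\ell/n)+o(M)\Big).$$

Put $K_a=\frac n2K(2a/n)$ and $U_{N+1}=1$. We have $a\le N_\ell$ exactly when $\ell\ge LU_a$. By Lemma B.1(a), the exponent therefore equals, up to a uniform error $o(M)$,

$$\sum_{a=1}^N(1-U_a)(K_a-K_{a-1})=\sum_{a=1}^NK_a(U_{a+1}-U_a).$$

The $N$ gaps have density $N!$ on the simplex where their sum is at most 1. With $E=E(m)>0$, the last sum is at most

$$\frac{nE}2-\sum_{a=1}^N\Big(\frac{nE}2-K_a\Big)(U_{a+1}-U_a).$$

Extend the integral over the gaps to the whole positive orthant and use (12). We obtain

$$\mathbb E\,\Phi_N(X_L)\le\exp\Big(\frac{nE}2+o(M)\Big)\prod_{a=1}^N\frac{1+2a/n}{E-K(2a/n)}.\tag{13}$$

The upper limit in the statement is thus at most

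$$E(m)+\int_0^m\log\frac{1+v}{E(m)-K(v)}\,dv.$$

By (5), this expression has derivative $\log Z(m)$. It tends to 0 as $m\to0$, because $E(m)-K(v)$ is then comparable to $m$ on $[0,m]$, by (7). ∎

## C Proof of Proposition 3.2

### C.1 The Spectral Distribution

Let $\mathcal G_\ell$ be generated by the $O_i$ with $i<\ell$. It determines the spectrum of $X_\ell$ and the numbers $\langle e_\ell,X_\ell^pe_\ell\rangle$. Given $\mathcal G_\ell$, the matrix $X_\ell$ is a fixed matrix conjugated by a Haar element $V$ of the stabilizer of $e_\ell$.

Fix $p\ge1$, work on the event $\{\|X_\ell\|\le C_0\}\in\mathcal G_\ell$, and drop the index $\ell$. By (R2), $\max_\ell\operatorname{tr}\Delta_\ell^2\to0$. Hence, uniformly in $\ell$,

$$\operatorname{tr}X_{\ell+1}^p=\operatorname{tr}(X+X\Delta)^p+\frac pL\operatorname{tr}X^{p-1}+o(1/L).$$

As a function of $V$, the first term on the right has Lipschitz constant at most $C(\operatorname{Tr}\Delta^2)^{1/2}/M$. By (P), its conditional variance is $O(\operatorname{tr}\Delta^2/M)$. To compute its conditional mean, expand

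$$\operatorname{tr}(X+X\Delta)^p=\operatorname{tr}X^p+\sum_{j=1}^p\frac pj\sum_{\substack{p_1+\dots+p_j=p\\p_i\ge1}}\operatorname{tr}(X^{p_1}\Delta\cdots X^{p_j}\Delta).$$

**Words with $j\ge2$.** Let $P=I-ee^\top$, so that $\Delta-P\Delta P=e(\Delta e)^\top+(P\Delta e)e^\top$. Replace the factors $\Delta$ by $P\Delta P$ one at a time. Each replacement produces two terms of size at most $CM^{-1}|\Delta e|\,|\Delta^\circ X^ke|$, where $\Delta^\circ\in\{\Delta,P\Delta P\}$ is a neighbouring factor.

The component of $X^ke$ in $e^\perp$ has bounded length and uniform direction. So $\mathbb E[|\Delta^\circ X^ke|^2\mid\mathcal G_\ell]\le C\omega$, and the replacements change the conditional mean by $O(\omega/M)$. Taking $X=I$ gives the same bound for the change in $\operatorname{tr}\Delta^j$.

Now apply (W) on $e^\perp$, where the compression of $\Delta$ has normalized trace $b$. Every product of its traces with total degree $j\ge2$ is $O(\operatorname{tr}\Delta^2)$. Products with at least two factors are $O(b^2+(\operatorname{tr}\Delta^2)^2)$. The conditional mean of the word is therefore

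$$\operatorname{tr}\Delta^j\prod_i\operatorname{tr}X^{p_i}+O\big(b^2+(\operatorname{tr}\Delta^2)^2+\omega/M\big).$$

By (R2) and (R3), these errors sum to $o(1)$ over the layers.

**The word with $j=1$.** By invariance,

$$\mathbb E[\operatorname{tr}X^p\Delta\mid\mathcal G_\ell]=b\operatorname{tr}X^p-\frac\gamma M\langle e,X^pe\rangle,\qquad\gamma=b-\langle e,\Delta e\rangle.$$

By (R4), $\gamma\ge0$. Also $\langle e,X^pe\rangle\le C\langle e,Xe\rangle$. To control the last term, it thus suffices to prove

$$\sum_\ell\gamma_\ell v_\ell=o(M),\qquad v_\ell=\mathbb E\langle e_\ell,X_\ell e_\ell\rangle,\tag{14}$$

where the expectation is not restricted to any event.

By invariance and Lemma B.2(a), $\mathbb EX_\ell\preceq v_\ell ee^\top+C_0P$. Moreover,

$$\langle Bf,e\rangle^2\le|Be|^2=1+b-\gamma,\qquad|PBf|\le C|f-e|+|\Delta e|.$$

Since $O_{\ell+1}^\top e_{\ell+1}=f_\ell$, equation (3) gives

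$$v_{\ell+1}\le(1+b_\ell)v_\ell-\gamma_\ell v_\ell+C(\omega_\ell+1/L).$$

By (R2), the products $\prod_{i\le\ell}(1+b_i)$ are bounded above and away from zero. Divide by them and sum over $\ell$. This yields $\sum\gamma_\ell v_\ell\le C(1+\sum\omega_\ell)$, and (14) follows.

**Summation.** Put $a_p^\ell=\operatorname{tr}X_\ell^p$. On the event $\max_\ell\|X_\ell\|\le C_0$, we have shown that

$$a_p^{\ell+1}=(1+pb_\ell)a_p^\ell+\frac pLa_{p-1}^\ell+\sum_{j=2}^p\operatorname{tr}\Delta_\ell^j\,Q_{p,j}(a^\ell)+\mathcal M_\ell+\mathcal R_\ell.$$

Here $\mathcal M_\ell$ and $\mathcal R_\ell$ are set to zero when $\|X_\ell\|>C_0$. The $\mathcal M_\ell$ are martingale differences with $\sum\mathbb E\mathcal M_\ell^2\to0$, and $\sum\mathbb E|\mathcal R_\ell|\to0$.

Divide by the deterministic factor $\prod_{i\le\ell}(1+pb_i)=\exp(pc_1\ell/L)+o(1)$ and sum. Doob's inequality removes the martingale. For $j\ge2$, the measures $\sum_\ell\operatorname{tr}\Delta_\ell^j\,\delta_{\ell/L}$ have bounded total variation, and their distribution functions converge uniformly to $c_jt$. Each such $Q_{p,j}$ involves only moments of order below $p$.

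Induction on $p$ now gives $\max_\ell|a_p^\ell-a_p(\ell/L)|\to0$ in probability, where $a_p$ solves (8). By Lemma A.1, the numbers $a_p(1)$ are the moments of a unique compactly supported distribution $\mu$, and $h_\mu(Z(m))=m$ for small $m>0$. Weak convergence in probability follows.

### C.2 The Edge of the Limit

Let $\lambda_+=\|\mu\|_\infty$ and $m_c=\lim_{z\downarrow\lambda_+}h_\mu(z)$. By analytic continuation, $h_\mu^{-1}=Z$ on $(0,m_c)$. In particular, $Z'<0$ there.

Suppose that $m_c=\infty$. Then Lemma A.2 gives $\varepsilon_1\le1$ and $\lambda_+=Z(\infty)=\inf Z$. It also gives

$$\mu(\{\lambda_+\})=\lim_{z\downarrow\lambda_+}(z-\lambda_+)\frac{1+h_\mu(z)}z=1-\varepsilon_1.$$

Suppose that $m_c<\infty$. Then $Z(m_c)=\lambda_+$. If $Z'(m_c)\ne0$, the function $h_\mu$ would continue analytically across $\lambda_+$ with real values on the real axis. By Stieltjes inversion, $\mu$ would have no mass near $\lambda_+$, which is impossible. So $Z'(m_c)=0$.

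By Lemma A.2, we then have $\varepsilon_1>1$, and $m_c$ is the unique minimizer of $Z$. In particular, $\lambda_+<Z(\infty)$. Since $Z''(m_c)>0$, we can write $h_\mu(z)=\Psi(\sqrt{z-\lambda_+})$ near $\lambda_+$, where $\Psi$ is real analytic and $\Psi'(0)<0$. Stieltjes inversion gives the square-root density.

This proves that $\|\mu\|_\infty=\inf Z$, together with statements (c) and (d) of Theorem 4.2.

### C.3 The Largest Eigenvalue

Weak convergence gives $\lambda_{\max}(X_L)\ge\lambda_+-o(1)$ in probability. For the upper bound, fix $\lambda_+<z<\lambda$. Put $m=h_\mu(z)$, $N=\lfloor mn/2\rfloor$ and

$$\mathcal J(m,\lambda)=m\log\lambda-\int\log(1-x/\lambda)\,\mu(dx).$$

Differentiation shows that $\mathcal J(m,Z(m))=\int_0^m\log Z$ on $(0,m_c)$. Also $\partial_\lambda\mathcal J=(m-h_\mu(\lambda))/\lambda>0$ for $\lambda>z$. Therefore

$$\mathcal J(m,\lambda)>\int_0^m\log Z(v)\,dv.\tag{15}$$

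Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $X_L$, and write

$$G(t)=\prod_{i\ge2}\big(1-t\min(\lambda_i,z)\big)^{-1/2}=\sum_{j\ge0}G_jt^j.$$

The weights $G_j\lambda^{-j}/G(1/\lambda)$ form a probability distribution in $j$. By Appendix C.1, its mean is $\frac n2(h_\mu(\lambda)+o_{\mathbb P}(1))$. Since $h_\mu(\lambda)<m$, Markov's inequality gives a constant $c>0$ such that $\{j\le N\}$ has mass at least $c$, with probability tending to one. If in addition $\lambda_1\ge\lambda$, then

$$\Phi_N(X_L)\ge\frac1{2N+1}\sum_{j\le N}G_j\lambda^{N-j}\ge\frac{c\,\lambda^NG(1/\lambda)}{2N+1}=\exp\Big(\frac n2\big(\mathcal J(m,\lambda)+o_{\mathbb P}(1)\big)\Big).$$

By (15), Lemma B.2(b) and Markov's inequality, the probability that $\Phi_N(X_L)$ is this large tends to zero. Hence $\mathbb P(\lambda_1\ge\lambda)\to0$. ∎

## D Proof of Theorem 4.2

We show that the forward pass satisfies (R1)–(R4) in probability. Every subsequence then has a further subsequence along which the data are almost surely regular. Proposition 3.2, applied conditionally, and Appendix C.2 give the theorem.

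**Spherical estimates.** Put $T=\log(LM)$ and $\delta=M^{-1/4}$. By hypothesis, $T^6=o(M)$. Given the earlier layers, $s^\ell=h^\ell/(\sigma\sqrt q)$ is uniform on the sphere of radius $\sqrt{Mr}$, where $r=r_{\ell-1}$. Let $\mathbb E_r$ denote expectation over one coordinate of this vector, and write $[F]_\ell=M^{-1}\sum_iF(s_i^\ell)$.

For $k=1,2$, the density of $k$ coordinates is proportional to $(1-|s|^2/(Mr))^{(M-k-2)/2}$. Let $|r-1|\le4\delta$. Where all $|s_i|\le10\sqrt T$, this density equals the $N(0,rI_k)$ density times $1+O(T^2/M)$. The remaining region has probability $O((LM)^{-20})$. Thus, for $|F(s)|\le C(1+s^2)$,

$$\mathbb E_rF=\mathbb EF(g)+O(T\delta)\,\mathbb E|F(g)|+O((LM)^{-10}),\tag{16}$$

$$\operatorname{Var}\big([F]_\ell\mid r_{\ell-1}=r\big)=O(T^2/M)\,\mathbb EF(g)^2+O((LM)^{-10}).\tag{17}$$

Set $\eta(s)=\psi(s)-s$ and $w(s)=\psi(s)^2-s^2$. Since $\psi'\ge0$, we have $|\eta'|\le|d|$. Since $\eta(0)=0$, we may apply the Gaussian Poincaré inequality to the odd extension of each half of $\eta$. This gives

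$$\mathbb E\eta(g)^2\le\mathbb E\eta'(g)^2=O(1/L).$$

Consequently $\mathbb Ew(g)^2=O(T/L)$. By the fixed-point condition, $\mathbb Ew(g)=0$.

**Condition (R1).** Only the claim about $r_\ell$ needs proof. Let $R(r)=\mathbb E_r\psi^2$. By the shape condition, $R$ is nondecreasing, while $U(r)=R(r)/r-1$ is bounded and nonincreasing.

Let $M\chi$ be chi-squared with $M$ degrees of freedom. Polar decomposition of a Gaussian vector gives $\mathbb E[\chi U(\chi)]=\mathbb Ew(g)=0$. The chi-squared tail bound then implies $U(1+\delta)\le\iota$ and $U(1-\delta)\ge-\iota$, where $\iota=C\exp(-c\sqrt M)$. Hence, for $r\le2$,

$$\min(r,1-\delta)-2\iota\le R(r)\le\max(r,1+\delta)+2\iota.\tag{18}$$

Stop the chain when $|r_\ell-1|$ first exceeds $4\delta$. We have $r_\ell-r_{\ell-1}=[w]_\ell$. By (17), the stopped martingale $\sum(r_\ell-R(r_{\ell-1}))$ has variance $O(T^3/M)=o(\delta^2)$. So it stays in $[-\delta,\delta]$ with probability tending to one.

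On this event, suppose that the chain exits upwards. Sum (18) from the last time at which $r_\ell\le1+\delta$. The exit value is then at most $1+3\delta+2L\iota<1+4\delta$, a contradiction. A downward exit is excluded in the same way. This proves (R1), and below we may work with the stopped chain.

**Condition (R2).** For $j\ge2$, we have $\operatorname{tr}\Delta_\ell^j=[d^j]_\ell$. The claim follows from (16), (17) and Doob's inequality.

For the first-order sum, note that $b_\ell=\frac Mn[d(s)(1-s^2/(Mr))]_\ell$. Its conditional variance is $O(T^2/(ML))$. Integration by parts in the spherical density gives

$$\mathbb E_r\Big[\eta'(s)\Big(1-\frac{s^2}{Mr}\Big)\Big]=\frac n{Mr}\,\mathbb E_r[s\eta(s)].$$

Use $d=2\eta'+\eta'^2$, $w=2s\eta+\eta^2$ and (16). Then

$$\mathbb E[b_\ell\mid r_{\ell-1}=r]=\frac{\mathbb E_rw}r+\mathbb E\eta'(g)^2-\mathbb E\eta(g)^2+o(1/L)=\frac{\mathbb E_rw}r+\frac{c_1}L+o(1/L).$$

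The second equality uses Gaussian integration by parts and $\mathbb Ew(g)=0$.

By (16), $\mathbb E_rw=O(T^{3/2}\delta L^{-1/2})=o(L^{-1/2})$. Together with the variance bounds, this shows that $\sum b_\ell^2\to0$ and $\sum(r_\ell-r_{\ell-1})^2\to0$ in probability. Finally, uniformly in $k$,

$$\sum_{\ell\le k}\frac{\mathbb E_{r_{\ell-1}}w}{r_{\ell-1}}=\sum_{\ell\le k}\frac{r_\ell-r_{\ell-1}}{r_{\ell-1}}+o_{\mathbb P}(1)=\log r_k+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

Another use of Doob's inequality gives $\sum_{\ell<tL}b_\ell\to c_1t$, uniformly in $t$.

**Condition (R3).** We have $|\Delta_\ell e_\ell|^2=[s^2d^2]_\ell/r_{\ell-1}$ and $|f_\ell-e_\ell|^2\le4[\eta^2]_\ell/r_{\ell-1}$. By (16), $\sum\omega_\ell=O_{\mathbb P}(T)$, and $T=o(M)$.

**Condition (R4).** In the odd concave case, $s^2$ and $\psi(s)^2$ are nondecreasing in $|s|$, while $d(s)$ is nonincreasing in $|s|$. So (R4) is Chebyshev's sum inequality.

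For the shifted ReLU, $\psi(s)=\sigma\max(s,-a')$. Here $\sigma\ge1$ by item 2, and $a'\to\infty$ by item 3. At a flat unit, both $s^2$ and $\psi(s)^2$ exceed 2, and hence exceed their layer averages. Thus $e_\ell$ and $f_\ell$ put at least the uniform weight on the smaller of the two possible eigenvalues of $\Delta_\ell$. This is (R4). ∎

## E Proofs for the Wide Limit

**Proof of Corollary 4.3.** In (3) and (4), take $r_\ell=1$ and $e_\ell=f_\ell=e=M^{-1/2}(1,\dots,1)$. Let $B_\ell=B\succeq0$ be diagonal. Choose the entries of $B^2$ in the support of $\nu$, with empirical distribution tending to $\nu$ as $M\to\infty$. Then $b_\ell=\operatorname{tr}\Delta$, $\omega_\ell=2\operatorname{tr}\Delta^2$, and (R4) holds with equality.

Fix $L$. Replacing $B$ by its compression to $e^\perp$ changes $X_L$ by a matrix of rank at most $4L$. On $e^\perp$, the $O_\ell$ are independent Haar matrices. By (W), (P) and induction on the layer, the spectral distribution of $qLX_L$ converges in probability to $\mu_L$ as $M\to\infty$.

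Now choose $M=M(L)$ so large that the data are regular and that, with probability at least $1-1/L$, both of the following hold:

- the spectral distribution of $X_L$ is within Lévy distance $1/L$ of the rescaled $\mu_L$;
- $\|X_L\|\ge\|\mu_L\|_\infty/(qL)-1/L$.

Proposition 3.2 gives weak convergence and $\limsup\|\mu_L\|_\infty/(qL)\le\lambda_*$. Weak convergence gives the matching lower bound. Statements (c) and (d) follow from Appendix C.2. ∎

**Proof of Proposition 4.4.** Put $\beta=\exp(-1/2)$ and $\phi(s)=\beta s-\sin s$. Then

$$\mathbb E\phi'(g)=\mathbb E[g\phi(g)]=0,\qquad\mathbb E[g^2\phi'(g)]=\beta.$$

Take

$$\varphi(s)=\psi(s)=\frac{s+\phi(s)/\sqrt L}{\sqrt{1+\mathbb E\phi(g)^2/L}}.$$

Item 2 holds. Item 3 holds with $c_1=\mathbb E\phi'(g)^2-\mathbb E\phi(g)^2$ and $\rho=4\,\mathbb E\phi'(g)^2\,\delta_0$.

Fix $L$ and let $M\to\infty$. By the law of large numbers, in probability,

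$$\langle B_\ell e_\ell,f_\ell\rangle\to\mathbb E[g\psi(g)\psi'(g)]=1+\frac\beta{\sqrt L}+O(1/L).$$

Start the backward pass of Appendix B at $y_L=e_L$. By (4),

$$\langle e_\ell,y_\ell\rangle=\langle B_\ell e_\ell,f_\ell\rangle\,\langle e_{\ell+1},y_{\ell+1}\rangle+O_{\mathbb P}(M^{-1/2}).$$

Therefore $\lambda_{\max}(H_L)\ge|y_1|^2\ge\langle e_1,y_1\rangle^2$, and the last quantity converges in probability to $\exp(2\beta\sqrt L+O(1))$. Since $2\beta>1$, the claim follows. ∎
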